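# Capacitated vertex covering below the factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider capacitated vertex cover on simple graphs, with arbitrary vertex weights, soft capacities, and edge demands that cannot be divided between the two endpoints. Guha, Hassin, Khuller and Or obtained the approximation ratio 2 for unit demands and the ratio 3 for general demands. We show that a $(2-\delta)$-approximation for ordinary weighted vertex cover on a graph yields a randomized algorithm for the capacitated problem on that graph, with general demands and expected ratio $2-c\delta$. Here $c>0$ is an absolute constant, and the reduction takes time polynomial in the input size and $1/\delta$. The resulting ratio is $2-\Omega(1/\sqrt{\log n})$ on all simple graphs, and a constant below 2 on simple graphs that are bipartite, planar or of bounded degree.

*Keywords:* Approximation algorithm; Vertex cover; Soft capacities; Randomized rounding

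## 1. Introduction

The input is a simple graph $G=(V,E)$ on $n$ vertices, with an integer weight $w_v\ge0$ and an integer capacity $k_v\ge1$ for each vertex, and an integer demand $d_e\ge1$ for each edge. We write $E_v$ for the edges at $v$, and put $p_v(S)=\sum_{e\in S}d_e/k_v$ for $S\subseteq E_v$. A *capacitated cover* assigns every edge, in full, to one of its endpoints. A vertex that receives the set $S$ needs $X_v=\lceil p_v(S)\rceil$ copies, whose capacities are pooled. The number of copies is unrestricted, that is, the capacities are *soft*. We wish to minimize $\sum_v w_vX_v$, and denote the minimum by OPT. Weighted vertex cover is the case of very large capacities.

Guha, Hassin, Khuller and Or [10] introduced the problem to model the planning of experiments in glycobiology. Their main theorem is a primal–dual 2-approximation for unit demands. For general demands they proved the ratio 3, and showed that their method cannot do better. Gandhi et al. [9] reached the ratio 2 for unit demands by dependent rounding. Bar-Yehuda et al. [4] extended the ratios 2 and 3 to partial covering. We know of no better published ratios for general graphs; a recent account of the area appears in [7].

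Hard capacities, which limit the number of copies, lead to a different problem. Its weighted version is as hard as set cover [6], while its unweighted version has a 2-approximation even on multigraphs [13,17].

No constant ratio below 2 should be expected on general graphs. For vertex cover this was shown under the Unique Games Conjecture [15], and a recent preprint proves NP-hardness outright [16]. Vertex cover does admit ratios of the form $2-o(1)$, such as those of Halperin [11] and Karakostas [14], and constant ratios below 2 on graphs colored with few colors [12]. We show that such gains survive the addition of capacities and demands.

### 1.1. Summary of results

Suppose that weighted vertex cover on the simple graph $G$ can be approximated within $2-\delta$ for all nonnegative weights. We compute a capacitated cover of expected weight at most $(2-c\delta)\mathrm{OPT}$, in time polynomial in the input size and $1/\delta$ (Theorem 3.1). Together with [14], this replaces both ratios of [10] on simple graphs by $2-\Omega(1/\sqrt{\log n})$ (Section 4). The constant $c$ is very small and we do not compute it. Our algorithm, unlike those of [10], is randomized.

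The starting point is a configuration relaxation, in which each vertex holds a distribution over sets of edges. The vertices sample their sets independently. An edge in neither sample is an extra load for one endpoint, while an edge in both samples frees capacity at one endpoint. Section 2 balances these two effects so that each vertex pays at most twice its fractional cost. Section 3 gives three procedures that save something further, each in a different range of the probability that a vertex is open.

Several ingredients are standard. Configuration relaxations and independent sampling from them are used in assignment problems [2,8], and a configuration LP appears in [7] for a partition version of our problem. Turning an approximation algorithm into a distribution over solutions follows the idea of Carr and Vempala [5]. Removing an independent set from the vertices of fractional value near $1/2$ is the method of [11,12,14].

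## 2. Configuration relaxation and a basic rounding scheme

Fix a rational $\delta\in(0,1]$. Let $\mathcal A$ be an algorithm that, for any nonnegative vertex weights, returns a $(2-\delta)$-approximate vertex cover of $G$.

A *fractional solution* consists of a random set $F_v\subseteq E_v$ for each vertex and a random vertex cover $C$. Each is given by an explicit list of outcomes and probabilities. Put
$$o_v=\Pr[F_v\ne\emptyset],\qquad x_v=\mathbb E\lceil p_v(F_v)\rceil,\qquad y_{ev}=\Pr[e\in F_v].$$
Then $y_{ev}\le o_v\le x_v$. When $o_v>0$ let $J_v=x_v/o_v$, so that $J_v\ge\max(1,x_v)$.

**Lemma 2.1.** *For $0<\varepsilon<1$, in time polynomial in the input size and $1/\varepsilon$, using calls to $\mathcal A$, we can find a fractional solution satisfying*
$$y_{eu}+y_{ev}\ge1\qquad(e=\{u,v\}\in E),\tag{1}$$
$$\Pr[v\in C]\le(2-\delta)o_v+\varepsilon\qquad(v\in V),\tag{2}$$
$$\sum_v w_vx_v\le(1+\varepsilon)\mathrm{OPT}.\tag{3}$$

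**Proof.** Put $f_v(S)=w_v\lceil p_v(S)\rceil$ and $\varepsilon'=\varepsilon/(2|E|+2)$. For an integer $L\ge0$, consider all deterministic tuples $((F_v)_v,C)$ in which $C$ is a vertex cover and $f_v(F_v)\le L$ for all $v$. On these tuples define
$$g_e=|\{v\in e:e\in F_v\}|-1,\qquad g_v=(2-\delta)\mathbf 1[F_v\neq\emptyset]-\mathbf 1[v\in C],\qquad g_0=1-\sum_v\frac{f_v(F_v)}L,$$
with $g_0=0$ if $L=0$. All values lie in $[-n,n]$, as we may assume $n\ge2$.

We use the multiplicative weights method [1]. For $M$ functions with values in $[-n,n]$, it adaptively presents $O(n^2\log M/\varepsilon'^2)$ probability vectors $q$. If each is answered by a tuple with $\sum_iq_ig_i\ge-\varepsilon'$, then every $g_i$ has average at least $-2\varepsilon'$ over the answers.

To answer $q$, obtain $C$ from $\mathcal A$ with the weights $q_v$. For each $v$, maximize
$$\sum_{e\in S}q_e+(2-\delta)q_v\mathbf 1[S\ne\emptyset]-q_0f_v(S)/L$$
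subject to $f_v(S)\le L$, up to an additive error $\varepsilon'/n$. (The last term is omitted if $L=0$.) This is a knapsack computation. Round the $q_e$ down to multiples of $\varepsilon'/n^2$, find by dynamic programming a nonempty set of least demand for each rounded total, and compare these sets and $\emptyset$.

If $L\ge\mathrm{OPT}$, the sets of an optimal solution are candidates, and the vertices with nonempty optimal sets form a vertex cover. Comparison with these sets shows that our answer has $\sum_iq_ig_i\ge-\varepsilon'$. A failed answer therefore proves $L<\mathrm{OPT}$, and binary search finds a successful run with $L\le\mathrm{OPT}$.

Take the uniform distribution on the answers of this run. It satisfies (2), costs at most $(1+2\varepsilon')\mathrm{OPT}$, and misses each constraint (1) by at most $2\varepsilon'$. To repair an edge $e$, choose the endpoint $v$ with smaller $f_v(\{e\})$. Add $e$ to $F_v$ on outcomes that lack it, of total probability equal to the deficit. This splits at most one outcome and costs at most $2\varepsilon' f_v(\{e\})\le2\varepsilon'\mathrm{OPT}$. No $o_v$ decreases, so (2) is preserved. □

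We now describe the basic rounding. Put
$$\hat o_v=\max(o_v,\tfrac12),\qquad \sigma_v=2-2\hat o_v,\qquad c_{ev}=y_{ev}/\hat o_v.$$
Each vertex independently draws a *sample* $S_v$. It equals a nonempty set $S$ with probability $\Pr[F_v=S]/\hat o_v$, and is otherwise empty. Thus $\Pr[e\in S_v]=c_{ev}$.

One endpoint of each edge will be named its *backup*. The *basic rule* is:

- an edge in exactly one sample goes to the owner of that sample;
- an edge in neither sample goes to its backup;
- an edge in both samples goes to the endpoint that is not its backup.

The next lemma bounds the cost of this rule and of its variants. For $\alpha,\gamma\ge0$, not both zero, define
$$\beta(\alpha,\gamma)=\begin{cases}\gamma,&\alpha\le\gamma,\\ \alpha^2/(2\alpha-\gamma),&\alpha>\gamma.\end{cases}$$

**Lemma 2.2.** *Let $B\subseteq E_u$, and suppose that $u$ receives an edge outside $B$ only if it lies in $S_u$. Suppose that, given $S_u$, the edges of $B$ are assigned independently: an edge $e\notin S_u$ goes to $u$ with probability $\alpha_e$, and an edge $e\in S_u$ goes to its other endpoint with probability $\gamma_e$. Here $\alpha_e,\gamma_e$ are fixed and not both zero. Call*
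$$\frac{c_{eu}\gamma_e-(1-c_{eu})\alpha_e}{\beta(\alpha_e,\gamma_e)}$$
*the rate of $e$ at $u$. If all edges of $B$ have rate at least $\sigma\in[0,1]$, then $\mathbb EX_u\le x_u/\hat o_u+1-\sigma$.*

**Proof.** Put $p_e=d_e/k_u$ and $Z_e=\mathbf 1[u\text{ receives }e]-\mathbf 1[e\in S_u]$, and let $Z=\sum_{e\in B}p_eZ_e$. Since $X_u\le\lceil p_u(S_u)\rceil+\lceil Z\rceil$, it suffices to prove $\mathbb E\lceil Z\rceil\le1-\sigma$.

Let
$$t_e=\max(\alpha_e,\gamma_e),\qquad \nu_e=\alpha_e/t_e,\qquad\rho_e=\gamma_e/t_e,\qquad\kappa_e=1/(2-\rho_e).$$
Then $\beta(\alpha_e,\gamma_e)=t_e\kappa_e$ and $\rho_e\le\kappa_e$. We may generate the $Z_e$ as follows. Put each $e$ in a set $Q$ independently with probability $t_e$. Outside $Q$ set $Z_e=0$, and in $Q$ set
$$Z_e=\chi_e\mathbf 1[e\notin S_u]-\xi_e\mathbf 1[e\in S_u],$$
where $\chi_e,\xi_e$ are independent Bernoulli variables with means $\nu_e,\rho_e$.

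Condition on $Q$. The hypothesis gives $\mathbb EZ_e\le-\sigma\kappa_e$ for $e\in Q$. We prove the bound for every $Q$ and all nonnegative sizes $p_e$, by induction on $|Q|$. The case $Q=\emptyset$ is clear. The integer parts of the sizes contribute $\sum_e\lfloor p_e\rfloor Z_e$ to $\lceil Z\rceil$, and this has nonpositive mean. So assume that all $p_e<1$.

*Case 1: some $e\in Q$ has $p_e\ge p(Q)/2$.* Let $Z'=Z-p_eZ_e$, so that $|Z'|\le p_e<1$. We have
$$\lceil Z\rceil\le(1-\xi_e)\lceil Z'\rceil+(\xi_e+\chi_e)\mathbf 1[e\notin S_u].$$
Indeed, for $e\in S_u$ we have $Z\le0$ if $\xi_e=1$, and $Z=Z'$ otherwise. For $e\notin S_u$ use $\lceil Z\rceil\le\lceil Z'\rceil+\chi_e$ and $\lceil Z'\rceil\le1$.

The first term has mean at most $(1-\rho_e)(1-\sigma)$, by induction and the independence of $\xi_e$ and $Z'$. The second has mean $\rho_e+\mathbb EZ_e\le\rho_e(1-\sigma)$. The sum is at most $1-\sigma$.

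*Case 2: all $p_e<p(Q)/2$.* Let $N=\sum_{e\in Q}\kappa_ep_e>0$, so that $\mathbb EZ\le-\sigma N$. If $N\ge1$, use $\lceil Z\rceil\le1+Z$.

Suppose $N<1$, and condition further on $S_u$ and the $\chi_e$. Then $Z=\tau-Y$, where $\tau\ge0$ is fixed and $Y=\sum_{e\in Q\cap S_u}p_e\xi_e$ has some mean $\mu\le N$. We claim that the conditional mean of $\lceil Z\rceil$ is at most $1+(\tau-\mu)/N$. If $\tau\ge\mu$, this follows from $\lceil Z\rceil\le1+Z$. If $\tau<\mu$, then $\tau<1$, so $\lceil Z\rceil\le\mathbf 1[Y<\tau]$ and the claim follows from Lemma 2.3 below. Averaging gives $\mathbb E\lceil Z\rceil\le1+\mathbb EZ/N\le1-\sigma$. □

**Lemma 2.3.** *Let $0\le p_e\le p(Q)/2$ for $e\in Q$. Let $\xi_e$ be independent Bernoulli variables with means $\rho_e$, and put $\kappa_e=1/(2-\rho_e)$ and $N=\sum_{e\in Q}\kappa_ep_e$. For $Q'\subseteq Q$ and $\tau\ge0$, the sum $Y=\sum_{e\in Q'}p_e\xi_e$ satisfies $\mathbb EY-\tau\le N\Pr[Y\ge\tau]$.*

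**Proof.** Write $\bar\rho_e=1-\rho_e$. We first show that every $K\subseteq Q$ satisfies
$$\sum_{e\in K}\rho_ep_e\le N\Big(1-\prod_{e\in K}\bar\rho_e\Big).\tag{4}$$
Divide a circle into arcs of lengths $p_e$. Almost every pair of antipodal points lies in two different arcs. Hence $p$ is a nonnegative combination of incidence vectors of pairs $\{i,j\}$ with $i\ne j$. Both sides of (4) are linear in $p$, so it suffices to check one such vector.

If $K$ contains at most one of $i,j$, use $\kappa_i+\kappa_j\ge1$. If it contains both, use $\rho_e=\kappa_e(1-\bar\rho_e^2)$ to obtain
$$(\kappa_i+\kappa_j)(1-\bar\rho_i\bar\rho_j)-\rho_i-\rho_j=(\bar\rho_i-\bar\rho_j)\Big(\frac{\bar\rho_i}{1+\bar\rho_i}-\frac{\bar\rho_j}{1+\bar\rho_j}\Big)\ge0.$$
This proves (4).

For $\tau=0$ the lemma follows from $\rho_e\le\kappa_e$. For $\tau>0$, scan $Q'$ in a fixed order. Call $e$ *blocked* if $p_e$ plus the size accepted so far is at least $\tau$. Accept $e$ if it is not blocked and $\xi_e=1$. The accepted size stays below $\tau$, and $Y\ge\tau$ exactly when some blocked element has $\xi_e=1$.

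Condition on the outcome of the scan. This fixes the blocked set $K$, and the scan has not inspected the variables $\xi_e$ for $e\in K$. The conditional mean of $Y-\tau$ is therefore at most $\sum_{e\in K}\rho_ep_e$, and the conditional probability of $Y\ge\tau$ is $1-\prod_{e\in K}\bar\rho_e$. Apply (4) and average. □

It remains to choose the backups. Fix $e=\{u,v\}$, and abbreviate $c_u=c_{eu}$, $c_v=c_{ev}$ and $\Gamma=c_u+c_v-1$. Constraint (1) becomes
$$2\Gamma\ge c_u\sigma_u+c_v\sigma_v.\tag{5}$$
Write $\beta(g)=\beta(1-g,g)$. This function is positive and continuous on $[0,1]$, and equals $g$ for $g\ge1/2$. Define the *margins*
$$m_u=\Gamma/\beta(c_v)-\sigma_u,\qquad m_v=\Gamma/\beta(c_u)-\sigma_v.$$

**Lemma 2.4.** *If $c_u,c_v,\sigma_u,\sigma_v\in[0,1]$ satisfy (5), then $c_um_u+c_vm_v\ge0$. The inequality is strict if $\Gamma>0$ and $c_u\ne c_v$.*

**Proof.** By (5), $\Gamma\ge0$ and $c_um_u+c_vm_v\ge\Gamma\Phi$, where
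$$\Phi=c_u/\beta(c_v)+c_v/\beta(c_u)-2.$$
If $c_u,c_v\ge1/2$, then $\Phi=(c_u-c_v)^2/(c_uc_v)$. Otherwise we may assume $c_v<1/2<c_u$. Put $\rho=c_v/(1-c_v)<1$ and $z=c_u/(1-c_v)=1+\Gamma/(1-c_v)$. Using $1/z\ge2-z$ we get
$$\Phi=(2-\rho)z+\rho/z-2\ge2(1-\rho)(z-1).$$
Both assertions follow. □

The backup of an edge is the endpoint with the larger margin, with ties broken arbitrarily. Its margin is nonnegative by Lemma 2.4.

Under the basic rule, an edge with backup $u$ has $(\alpha_e,\gamma_e)=(1-c_v,c_v)$, and hence rate $\sigma_u+m_u\ge\sigma_u$ at $u$. Since $G$ is simple, different edges at $u$ lead to different neighbors, which gives the independence required by Lemma 2.2. Therefore $\mathbb EX_u\le b_u$, where
$$b_u=\frac{x_u}{\hat o_u}+1-\sigma_u=\begin{cases}2x_u,&o_u\le1/2,\\ 2x_u-(2o_u-1)(J_u-1),&o_u>1/2.\end{cases}\tag{6}$$
In particular $b_u\le2x_u$.

## 3. The approximation algorithm

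### Outline of the algorithm

Put $\zeta=10^{-7}$ and $\eta=\zeta\delta$. Call a vertex

- *low* if $o_v\le1/2+\zeta$;
- *middle* if $1/2+\zeta<o_v<1-10^{-5}$;
- *top* if $o_v\ge1-10^{-5}$.

We give three procedures, each of which assigns all the edges. Procedure Middle saves on middle vertices and respects (6) everywhere. Procedure Top saves on top vertices, and may lose on middle vertices. Procedure Low saves on low vertices, apart from some for which (6) already gives a saving, and may lose elsewhere.

We run one procedure at random, with probabilities chosen so that each loss is outweighed by a saving. Let $c_1\in(0,1)$ be the constant of Lemma 3.2, and put $P_T=c_1/20$ and $P_L=10^{-6}P_T$. The algorithm is shown in Fig. 1.

```
Round_Capacitated_Cover
  input:  G, w, k, d, and the algorithm A with ratio 2 - δ.
  output: a capacitated cover.
  begin
    Apply Lemma 2.1 with ε := P_L·η/4.
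    Assign the edges by one of the following:
      Low,    with probability P_L;
      Top,    with probability P_T;
      Middle, with probability 1 - P_T - P_L.
    return X_v := ⌈(demand assigned to v)/k_v⌉ for v in V.
  end
```
Fig. 1. Algorithm Round_Capacitated_Cover.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $G$ be simple, and let $\mathcal A$ approximate weighted vertex cover on $G$ within $2-\delta$ for all nonnegative weights, where $\delta\in(0,1]$ is rational. For all weights, soft capacities and demands, Round_Capacitated_Cover returns a capacitated cover of expected weight at most $(2-c\delta)\mathrm{OPT}$. Its running time and its number of calls to $\mathcal A$ are polynomial in the input size and $1/\delta$.*

**Proof.** Put $z_v=o_v-1/2$. Call a low vertex *exceptional* if $z_v>\eta$ and $J_v>3/2$. For such a vertex, (6) gives $b_v\le2x_v-\frac23z_vJ_v$. Lemmas 3.2, 3.3 and 3.5 below give the following upper bounds on $\mathbb EX_v-2x_v$.

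| Vertex | Middle | Top | Low |
|---|---|---|---|
| middle | $-c_1x_v$ | $2x_v$ | $3x_v$ |
| top | $0$ | $-3\cdot10^{-5}x_v$ | $3x_v$ |
| low, not exceptional | $0$ | $0$ | $-\eta x_v$ |
| exceptional | $-\frac23z_vJ_v$ | $-\frac23z_vJ_v$ | $156z_vJ_v$ |

Averaging over the choice of procedure, the four rows are at most
$$-c_1x_v/4,\qquad-27P_Lx_v,\qquad-P_L\eta x_v,\qquad-z_vJ_v/2.$$
Each of these is at most $-P_L\eta x_v$. By (3), the expected weight is at most
$$(2-P_L\eta)(1+P_L\eta/4)\,\mathrm{OPT}\le(2-P_L\zeta\delta/2)\,\mathrm{OPT}.$$
Take $c=P_L\zeta/2$. The time bound follows from Lemma 2.1. □

### 3.1. Middle vertices

Call an edge *tight* if its backup is a middle vertex whose margin on this edge is less than $\theta$. We claim that there are absolute rational constants $\lambda\in(0,1/4)$ and $0<\theta\le\min(\zeta,\lambda^2/4)$ such that every tight edge $\{u,v\}$ satisfies
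$$c_u,c_v\in(1/2+\lambda,\,1-\lambda).\tag{7}$$

To see this, consider the tuples $(c_u,c_v,\sigma_u,\sigma_v)\in[0,1]^4$ that satisfy (5), $m_u\ge m_v$, and $2\cdot10^{-5}\le\sigma_u\le1-2\zeta$. They form a compact set on which $m_u$ is continuous and nonnegative. If $m_u=0$, then $\Gamma=\sigma_u\beta(c_v)>0$ and $c_um_u+c_vm_v\le0$. Lemma 2.4 forces $c_u=c_v$, and so $c_u=c_v=1/(2-\sigma_u)$.

These values fill a closed subinterval of $(1/2,1)$. Choose $\lambda$ so that the interval in (7) contains it. On the compact set of tuples violating (7), $m_u$ is bounded away from zero. Any sufficiently small $\theta$ now proves the claim.

*Procedure Middle.* Draw the samples of Section 2. Independently declare each vertex *protected* with probability $\varphi=\lambda^2/8$, and *normal* otherwise. For a tight edge with backup $u$ and other endpoint $v$, put
$$h=\frac{2\theta}{\lambda^2},\qquad h'=\frac{4m_u}{\lambda^2},\qquad r=\frac{\varphi h}{1-\varphi},\qquad r'=\frac{\varphi(r+h')}{1-\varphi}.$$
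All four numbers lie in $[0,1]$. Use the basic rule, with the following changes on tight edges for which $v$ is normal. All coins are independent.

- If $u$ is protected, an edge in neither sample goes to $v$. An edge in both samples goes to $v$ with probability $r$, and otherwise to $u$.
- If $u$ is normal, an edge in both samples goes to $u$ with probability $r'$, and otherwise to $v$.

Thus $u$ gets help from $v$ when it is protected, and repays it when it is normal.

**Lemma 3.2.** *Under Middle, $\mathbb EX_v\le b_v$ for every vertex. For middle vertices $\mathbb EX_v\le(2-c_1)x_v$, where $c_1=\varphi\theta/2$.*

**Proof.** Consider one endpoint of a tight edge with backup $u$, and condition on its state. Let $s$ be the probability that it receives the edge, given that neither sample contains it. Let $t$ be the probability that it does not receive the edge, given that both samples contain it. Averaging over the state of the other endpoint gives:

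| Endpoint and state | $s$ | $t$ |
|---|---|---|
| $u$ protected | $\varphi$ | $\varphi(1+h)$ |
| $u$ normal | $1$ | $1-\varphi(r+h')$ |
| $v$ normal | $\varphi$ | $\varphi(1+h')$ |

A protected $v$ receives the edge only if it lies in $S_v$.

At $u$, the parameters of Lemma 2.2 are $\alpha_e=s(1-c_v)$ and $\gamma_e=tc_v$, and symmetrically at $v$. In each row $t/s\ge1-2\varphi\ge1-\lambda$, so (7) gives $\alpha_e\le\gamma_e$. The rate at $u$ is therefore
$$c_u-\frac st\,A=\sigma_u+m_u+\Big(1-\frac st\Big)A,\qquad\text{where } A=\frac{(1-c_u)(1-c_v)}{c_v}\in[\lambda^2,\tfrac12].$$
The symmetric formula holds at $v$. We bound the rates in the three rows.

- For protected $u$, the rate is at least $\sigma_u+\lambda^2h/2=\sigma_u+\theta$.
- For normal $u$, we have $s/t-1\le2\varphi(r+h')$, while $\varphi h'=m_u/2$ and $\varphi r\le\varphi\theta/2$. The rate is at least $\sigma_u-\varphi\theta/2$.
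- For normal $v$, the rate is at least $\sigma_v+m_v+\lambda^2h'/2=\sigma_v+m_v+2m_u$. This is at least $\sigma_v$, by Lemma 2.4 and $c_u\le2c_v$.

Now fix any vertex $v$ and condition on its state. Apply Lemma 2.2, taking for $B$ the edges of which $v$ is the backup and, if $v$ is normal, all other tight edges at $v$. Given $S_v$, these edges depend on the states and samples of different neighbors and on separate coins, so they are assigned independently.

If $v$ is not middle, it is the backup of no tight edge. All rates are then at least $\sigma_v$, and $\mathbb EX_v\le b_v$.

If $v$ is middle, its backup edges that are not tight have rate at least $\sigma_v+\theta$. So all rates are at least $\sigma_v+\theta$ when $v$ is protected, and at least $\sigma_v-\varphi\theta/2$ when it is normal. Both numbers lie in $[0,1]$. Averaging over the state, and using $c_1\le2\zeta$, we obtain
$$\mathbb EX_v\le b_v-c_1\le2x_v-2\zeta(J_v-1)-c_1\le2x_v-c_1J_v\le(2-c_1)x_v.\qquad\square$$

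### 3.2. Top vertices

*Procedure Top.* Draw the samples of Section 2. Call $v$ *small* if $o_v\le3/5$, and *large* otherwise. Protect each large vertex independently with probability $\psi=10^{-3}$. Assign $e=\{u,v\}$ as follows, using independent coins.

1. If both endpoints are small, use the basic rule.
2. If $v$ is small and $u$ is large, give $e$ to $v$ if $e\in S_v$, and otherwise to $u$.
3. If both are large and unprotected, give $e$ to $u$ with probability $y_{eu}/(y_{eu}+y_{ev})$, and otherwise to $v$.
4. If both are protected, give $e$ to an endpoint with the larger $y$-value.
5. If both are large and only $u$ is protected, toss a coin that shows heads with probability $20\psi y_{ev}$. Give $e$ to $v$ if $e\notin S_u$ or the coin shows heads, and otherwise to $u$.

**Lemma 3.3.** *Under Top, $\mathbb EX_v\le b_v$ for small vertices, and $\mathbb EX_v\le(2-6\cdot10^{-5})J_v$ for large vertices. In particular, $\mathbb EX_v\le4x_v$ for every vertex, and $\mathbb EX_v\le(2-3\cdot10^{-5})x_v$ for top vertices.*

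**Proof.** A small vertex receives an edge outside its sample only through rule 1, so the proof of (6) applies to it.

By (1), every edge satisfies $1-c_{eu}\le1-y_{eu}\le y_{ev}$. Hence an unprotected large vertex $v$ receives $e$ with probability at most $y_{ev}$ under rules 2 and 3, and at most $(1+20\psi)y_{ev}$ under rule 5. Rule 5 applies with probability at most $\psi$. The expected number of copies of an unprotected $v$ is thus at most $1+(1+20\psi^2)x_v$.

Now condition on $u$ being protected. Let $B$ consist of the edges from $u$ to small vertices, together with the edges to large vertices that have $y_{eu}\ge1/2$. Outside $B$, the vertex $u$ receives only edges of $S_u$. Define random sets $R,U\subseteq B$ as follows, for $e=\{u,v\}\in B$.

- If $v$ is small, put $e$ in $R$ when $e\in S_v$, and in $U$ when $e\notin S_u$. Then
$$\Pr[e\in U]\le y_{ev}\le\tfrac35\Pr[e\in R].$$
- If $v$ is large, put $e$ in $R$ when $v$ is unprotected and the coin shows heads. Put $e$ in $U$ when $e\notin S_u$ and, in addition, $v$ is protected or $e\in R$. Here $\Pr[e\in R]\ge10\psi y_{ev}$ and $1-c_{eu}\le\min(y_{ev},1/2)$. Hence
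$$\Pr[e\in U]=(1-c_{eu})(\psi+\Pr[e\in R])\le(\tfrac1{10}+\tfrac12)\Pr[e\in R].$$

The events $e\in R$ are independent. In both cases,
$$\mathbf 1[u\text{ receives }e]\le\mathbf 1[e\in S_u]+\mathbf 1[e\in U]-\mathbf 1[e\in R].$$
By Lemma 3.4 below, a protected $u$ needs at most $J_u+0.92$ copies in expectation.

Combining the two states and using $J_v\ge\max(1,x_v)$, a large vertex satisfies
$$\mathbb EX_v\le1-0.08\psi+(1+20\psi^2)J_v\le(2-6\cdot10^{-5})J_v.$$
The last assertions follow from $J_v=x_v/o_v$. □

**Lemma 3.4.** *Let $U,R$ be random subsets of a finite set with sizes $p_e\ge0$. Suppose that the events $e\in R$ are independent, and that $\Pr[e\in U]\le\frac35\Pr[e\in R]$ for all $e$. Then $\mathbb E\lceil p(U)-p(R)\rceil\le0.92$. The set $U$ may depend on $R$.*

**Proof.** As in Lemma 2.2, we may remove the integer parts of the sizes. After discarding zeros, assume $0<p_e<1$. Put $g_e=\Pr[e\in R]$.

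If $\sum_eg_ep_e\ge0.4$, the expectation is at most $1-0.4\cdot0.4$. If $\sum_eg_e\le0.4$, it is at most $\mathbb E|U|\le0.24$. Otherwise, by continuity, there is $b\in(0,1)$ such that the sizes $p'_e=\min(1,p_e/b)$ satisfy $\sum_eg_ep'_e=0.4$.

Let $j$ be the number of elements of $U$ with $p_e\ge b$, and put $t=p'(U)-j-\min(1,p'(R))\ge-1$. Then $p(U)-p(R)\le j+bt$ and $\lceil bt\rceil\le1+t$. Consequently
$$\lceil p(U)-p(R)\rceil\le p'(U)+1-\min(1,p'(R))\le p'(U)+\prod_{e\in R}(1-p'_e).$$
The right side has mean at most $0.24+\prod_e(1-g_ep'_e)\le0.24+\exp(-0.4)<0.92$. □

### 3.3. Low vertices

*Procedure Low.* An edge with exactly one low endpoint goes to its other endpoint. An edge with no low endpoint goes to an endpoint with the larger $y$-value.

Call $v$ *central* if $|z_v|\le\zeta$. By (1), each remaining edge joins two central vertices, and both of its $y$-values are at least $1/2-\zeta$. Draw the vertex cover $C$, and let
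$$I=\{v:-\zeta\le z_v<-\eta\}\ \cup\ \{v\notin C:|z_v|\le\eta\}.$$
Adjacent vertices satisfy $z_u+z_v\ge0$, so $I$ is an independent set.

Each central vertex independently draws a new sample $S_v$, distributed as $F_v$ conditioned on being nonempty. Each vertex of $I$ then replaces its sample by $\emptyset$, independently with probability $1/2$.

We also choose new backups for the remaining edges. If an edge has an endpoint in $I$, its backup is the other endpoint. Otherwise its backup is an endpoint with the larger $y$-value. In either case the backup $u$ satisfies
$$y_{eu}\ge1/2-\eta.\tag{8}$$
Toss a fair coin for each remaining edge. Give the edge to the endpoint $v$ that is not its backup if $e\in S_v$ and the coin shows heads. Otherwise give it to the backup.

**Lemma 3.5.** *Under Low, $\mathbb EX_v\le5x_v$ for middle and top vertices, $\mathbb EX_v\le2x_v+156z_vJ_v$ for exceptional vertices, and $\mathbb EX_v\le(2-\eta)x_v$ for all other low vertices.*

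**Proof.** A vertex that is not low has $x_v\ge1/2$, and receives only edges with $y_{ev}\ge1/2-\zeta$. So $X_v\le1+3x_v\le5x_v$. A vertex with $z_v<-\zeta$ receives nothing.

Condition on $C$. A vertex of $I$ receives only edges of its sample, and needs at most $J_v/2$ copies in expectation.

Let $u\notin I$ be central. Write $p=p_u$, $J=J_u$ and $z=z_u\ge-\eta$. Let $D$ be the set of remaining edges at $u$, and let $B\subseteq D$ consist of those with backup $u$. Each edge of $D$ lies in $S_u$ with probability at least $(1/2-\zeta)/(1/2+\zeta)\ge1-4\zeta$. Hence $p(D)\le2J$. By (8), each edge of $B$ is missing from $S_u$ with probability at most $3(z+\eta)$.

Let $R$ consist of the edges of $B$ that go to their other endpoint, and the edges of $D\setminus B$ whose coin shows tails. The events $e\in R$ are independent of one another and of $S_u$. Each has probability at least $(1-4\zeta)/4\ge1/5$.

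The vertex $u$ receives no edge of $R$, and $\lceil p(S_u)\rceil\ge1$. So $X_u$ can exceed $\lceil p(S_u)\rceil$ only on the event
$$\mathcal E=\{p(D\setminus R)>1\}.$$
With $T=B\setminus S_u$, the load of $u$ is at most $p(S_u)+p(T)-p(R\cap B)$. Therefore
$$X_u\le\lceil p(S_u)\rceil+\mathbf 1_{\mathcal E}\big(\mathbf 1[p(T)>p(R\cap B)]+p(T)\big).$$

Let $\Lambda_B,\Lambda_D$ be the variables of Lemma 3.6 below for the ground sets $B$ and $D$. Take expectations first over $S_u$, and then over $R$ using the Cauchy–Schwarz inequality. We get
$$\mathbb EX_u\le J+3(z+\eta)\,\mathbb E[\mathbf 1_{\mathcal E}(\Lambda_B+2J)]\le J\Big(1+78(z+\eta)\sqrt{\Pr[\mathcal E]}\Big).\tag{9}$$

Suppose that $J\le3/2$. Then $p(S_u)\le1$ with probability at least $1/2$, independently of $\mathcal E$. When both events occur, $p(D\setminus S_u)>p(R)$. Lemma 3.6 gives $\frac12\Pr[\mathcal E]\le4\zeta\,\mathbb E\Lambda_D\le96\zeta$. Since $78\sqrt{192\zeta}<1/2$, we conclude that
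$$\mathbb EX_u\le J\big(1+(z+\eta)/2\big)\qquad\text{if }J\le3/2.\tag{10}$$

Now remove the conditioning on $C$. Let $u$ be any central vertex, and note that $2x_u=J(1+2z)$.

- If $z<-\eta$, then $u\in I$ always, and $\mathbb EX_u\le J/2\le x_u/(1-2\zeta)\le(2-\eta)x_u$.
- If $|z|\le\eta$, then (2) and $\varepsilon\le\eta$ give $\Pr[u\in I]\ge\delta/2-3\eta\ge\delta/4$. By (9),
$$\mathbb EX_u\le J(1+156\eta-\delta/8)\le2x_u+J(158\eta-\delta/8)\le(2-\eta)x_u.$$
- If $z>\eta$ and $J\le3/2$, then (10) gives $\mathbb EX_u\le J(1+z)=2x_u-zJ\le(2-\eta)x_u$.
- If $u$ is exceptional, then (9) gives $\mathbb EX_u\le J(1+156z)\le2x_u+156zJ$. □

**Lemma 3.6.** *Let $R$ contain each element of a finite set $D$ independently with probability at least $1/5$, and let the sizes $p_e$ be positive. Put $\Lambda_D=\sum_{e\in D}\min(1,p_e/p(R))$, where $p_e/0=\infty$. Then $\mathbb E\Lambda_D^2\le24^2$. Moreover, if $T\subseteq D$ is independent of $R$ and contains each element with probability at most $a$, then $\Pr[p(T)>p(R)\mid R]\le a\Lambda_D$.*

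**Proof.** If $p(T)>p(R)$, then $\sum_{e\in T}\min(1,p_e/p(R))\ge1$. The second assertion follows from Markov's inequality.

For $0<t<|D|$, choose $b>0$ with $\sum_{e\in D}\min(1,p_e/b)=t$. If $\Lambda_D>t$, then $p(R)<b$, and so $W=\sum_{e\in R}\min(1,p_e/b)<1$. The variable $W$ is a sum of independent terms in $[0,1]$, with mean at least $t/5$. Since $\exp(-s)\le1-s/2$ on $[0,1]$,
$$\Pr[\Lambda_D>t]\le\mathbb E\exp(1-W)\le\exp(1-t/10).$$
For $t\ge|D|$ the probability is zero. Hence $\mathbb E\Lambda_D^2\le\int_0^\infty2t\exp(1-t/10)\,dt=200\exp(1)<24^2$. □

## 4. General graphs and special classes

Theorem 3.1 also accepts a randomized $\mathcal A$ whose guarantee holds in expectation or with constant probability, at the price of a smaller $c$. Keeping the best of polynomially many runs gives the ratio $2-\delta/2$, except with exponentially small probability. To make failures negligible in expectation, return the better of our solution and the 3-approximation of [10].

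**Theorem 4.1.** *On simple graphs, capacitated vertex cover with arbitrary weights, soft capacities and demands has a randomized polynomial-time algorithm with expected ratio $2-\Omega(1/\sqrt{\log n})$.*

**Proof.** Karakostas [14] approximates minimum vertex cover within $2-\Theta(1/\sqrt{\log n})$ in polynomial time. For completeness we recall the standard passage to vertex weights $q_v$. We may assume that $n$ is large, since otherwise vertex cover can be solved exactly.

Let $\tau$ be the minimum weight of a vertex cover. Find a cover of weight $W\le2\tau$ by [3], and return it if $W=0$. Otherwise replace each $v$ by $\lceil n^2\min(q_v,3W)/W\rceil$ nonadjacent twins. The new graph has $O(n^3)$ vertices and a vertex cover of size at most $n^2\tau/W+n$.

Apply [14] to this graph, with ratio $2-\delta'$ where $\delta'=\Omega(1/\sqrt{\log n})$. The vertices of $G$ all of whose twins are chosen form a vertex cover. Its weight under $\min(q_v,3W)$ is at most
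$$(2-\delta')(\tau+W/n)\le(2-\delta'+4/n)\tau<3W.$$
So none of its weights was truncated. Apply Theorem 3.1 with $\delta=\delta'-4/n$. □

**Theorem 4.2.** *Given a simple graph with a proper coloring by $\chi\ge2$ colors, the same problem has a randomized polynomial-time algorithm with expected ratio $2-2c/\chi$. In particular, the ratio is an absolute constant below 2 on bipartite and on planar graphs, and is $2-\Omega(1/\Delta)$ on graphs of maximum degree $\Delta$.*

**Proof.** Given such a coloring, Hochbaum [12] approximates weighted vertex cover within $2-2/\chi$ in polynomial time. Apply Theorem 3.1. The three classes can be colored in polynomial time with $2$, $6$ and $\Delta+1$ colors, respectively. □
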